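# Online Markov Decision Processes with One Query per Step

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online learning in a known, uniformly mixing, finite Markov decision process whose rewards are chosen by an oblivious adversary. Under bandit feedback the agent learns one number per step, its last reward, and its regret grows like $\sqrt T$. We ask what happens when the agent still learns one reward value per step but may choose which one, up to $w$ steps ahead. We show that the minimax regret against the best stationary policy is then bounded independently of $T$ if $w$ is at least an explicit index of the transition kernel, and is $\Theta(\sqrt T)$ otherwise. The index is smaller than the number of states $n$, and unlimited queries do not lower the threshold. The queries must, however, be concentrated: for almost every kernel, seeing at most $n/2$ entries of each reward function, however early, leaves a regret of $\Omega(\sqrt{T/\ln T})$. Finally, above the threshold a full preview gives regret $O(e^{-w/\tau})$ uniformly in $T$, where $\tau$ is the mixing time.**

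## I. Introduction

An agent controls a finite Markov decision process (MDP) with known transitions. The reward function changes arbitrarily from step to step, and the agent is compared with the best stationary policy in hindsight. Even-Dar et al. [7] obtained $O(\sqrt T)$ regret when each reward function is revealed after use. Neu et al. [10] obtained $O(\sqrt{T\ln T})$ under *bandit feedback*, where only the reward actually received is revealed.

Bandit feedback imposes two restrictions: the agent gets only one number per step, and that number arrives late. (Figure 1 of [10] draws the lateness as a unit delay.) We keep the first restriction and relax the second. In step $t$ the agent may ask for one value $r_s(x,a)$ of its choice with $s\le t+w$, and it learns nothing else about the rewards. In a production problem, it may look up one old price or request one quote for the near future. Can so little information change the order of the regret?

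Two obstacles suggest that it cannot. An action affects all later rewards, so no fixed window shows its value. Moreover, the agent sees only a small part of even that window before it acts. Nevertheless, we show that the regret is *bounded* once $w$ reaches a threshold, and we determine the threshold for every kernel satisfying the assumptions of [10].

Table I lists the closest earlier results. Zhang et al. [13] analyze predictive control in MDPs with a full preview. They allow changing kernels and compete with all policies, but their bound is linear in $T$ for each fixed $w$. Yu et al. [12] prove bounds of the same form for linear-quadratic control. To get bounded regret from these results, even against stationary policies, one needs a full preview of length proportional to $\ln T$. Merlis et al. [9] study the value of lookahead for stochastic rewards.

For problems without states, Dekel et al. [6] obtain logarithmic regret from hints on curved decision sets. Bhaskara et al. [2] obtain bounded regret when two actions can be compared before each play and the whole loss function is revealed afterwards. We borrow their idea that the gain from a hint can pay for the instability of a learner with a constant learning rate.

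| paper | information in step $t$ | benchmark | regret |
|---|---|---|---|
| Even-Dar et al. [7] | all of $r_{t-1}$ | stationary | $O(\sqrt T)$ |
| Neu et al. [10] | last reward received | stationary | $O(\sqrt{T\ln T})$ |
| Zhang et al. [13] | all of $r_t,\dots,r_{t+w}$ | all policies | $O(T\rho^w)$, $\rho<1$ |
| Bhaskara et al. [2] (no states) | one comparison, then all of $r_t$ | fixed action | $O(1)$ |
| this paper, $w\ge\iota(P)$ | one entry | stationary | $O(1)$ |
| this paper, $w\ge\iota(P)$ | all of $r_1,\dots,r_{t+w}$ | stationary | $O(e^{-w/\tau})$ |
| this paper, $w<\iota(P)$ | either of the last two | stationary | $\Theta(\sqrt T)$ |

TABLE I. Dependence of the regret on $T$ and $w$. The index $\iota(P)$ is defined in (3).

Section II defines the problem and Section III states the assumptions. Section IV presents the algorithm and the results, which are proved in Section V.

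## II. Notation and Problem Definition

The state space $\mathcal X$ has $n$ elements, the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and $P(\cdot|x,a)$ is the transition kernel. A *policy* $\pi(a|x)$ is stationary and possibly randomized. Its transition matrix is $P^\pi$. The letter $\sigma$ denotes a deterministic policy.

Measures are row vectors, and $e_{x,a}$ is a unit mass. For a function $V$ on $\mathcal X$, let $(PV)(x,a)=\sum_yP(y|x,a)V(y)$ and $\operatorname{sp}V=\max V-\min V$. For a function $f$ on $\mathcal X\times\mathcal A$, let
$$(\pi f)(x)=\sum_a\pi(a|x)f(x,a),\qquad \|f\|_\pi^2=\sum_{x,a}\pi(a|x)f(x,a)^2 .$$
For a signed measure $z$ on $\mathcal X\times\mathcal A$, let $\bar z$ be its state marginal and let $zP=\sum_{x,a}z(x,a)P(\cdot|x,a)$. Finally, $(\mu\circ\pi)(x,a)=\mu(x)\pi(a|x)$.

### A. Online learning with queries

Reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance, and $r_t=0$ for $t>T$. The agent knows $P$ and $T$, and the initial state has a fixed distribution. Let $w\ge0$. In step $t$ the agent

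1. observes the state $x_t$;
2. chooses a triple $(s,x,a)$ with $s\le t+w$ and is told $r_s(x,a)$;
3. chooses $a_t$, earns $r_t(x_t,a_t)$ without observing it, and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$.

Bandit feedback corresponds to always choosing $(t-1,x_{t-1},a_{t-1})$.

Let $\widehat R_T$ and $R_T^\pi$ be the expected total rewards of the agent and of a policy $\pi$. The regret is $\sup_\pi R^\pi_T-\widehat R_T$. Its minimax value, the infimum over agents of the supremum over reward sequences, is denoted by $L^1_T(w)$. We write $L_T^\infty(w)$ for the minimax value with unlimited queries, that is, with a full preview. Clearly $0\le L_T^\infty(w)\le L^1_T(w)$.

## III. Assumptions on the Transition Probability Kernel

We use the two assumptions of [10].

**Assumption A1:** For some $\tau\ge1$ and $\lambda=e^{-1/\tau}$, all policies $\pi$ and state distributions $\mu,\mu'$ satisfy
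$$\|(\mu-\mu')P^\pi\|_1\le\lambda\|\mu-\mu'\|_1. \tag{1}$$

**Assumption A2:** The stationary distribution $\mu^\pi$ of every policy satisfies $\min_x\mu^\pi(x)\ge\beta>0$.

Put $H=1/(1-\lambda)\le2\tau$. Applying (1) to unit masses gives
$$\operatorname{sp}(P^\pi V)\le\lambda\operatorname{sp}V,\qquad \|P(\cdot|x,a)-P(\cdot|x',a')\|_1\le2\lambda\quad(x\ne x'). \tag{2}$$
The zero-sum row vectors form a $P^\pi$-invariant space $Z$ of dimension $n-1$. By (1), all eigenvalues of $P^\pi$ on $Z$ have modulus at most $\lambda$.

Let $\delta^{\sigma,x,a}=P(\cdot|x,a)-P(\cdot|x,\sigma(x))\in Z$. The *index* of the kernel is
$$\iota(P)=\max_{\sigma,x,a}\ \dim\operatorname{span}\{\delta^{\sigma,x,a}(P^\sigma)^j:j\ge0\}. \tag{3}$$
It counts the directions in which the state distribution can be moved when just one alternative to $\sigma$ is available.

Viewing $P$ as an $n|\mathcal A|\times n$ matrix, we have $\iota(P)\le\operatorname{rank}P-1\le n-1$, because the vectors in (3) are zero-sum elements of its row space. The index is zero exactly when actions do not affect transitions.

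## IV. Learning in Online MDPs with One Query per Step

### A. Preliminaries

Define the values and advantages of $\pi$ for the actual future rewards by
$$V_t^\pi=\sum_{k\ge0}(P^\pi)^k\pi r_{t+k},\qquad A^\pi_t=r_t+PV^\pi_{t+1}-V^\pi_t. \tag{4}$$
They vanish for $t>T$. We have $\pi A_t^\pi=0$, $\operatorname{sp}V_t^\pi\le H$ and $\|A_t^\pi\|_\infty\le2H$. Telescoping gives the performance difference identity
$$V_t^{\pi'}-V_t^\pi=\sum_{k\ge0}(P^{\pi'})^k\,\pi'A^\pi_{t+k}. \tag{5}$$

An advantage depends on the entire future, but certain moving averages of advantages do not. A *filter of order* $k\le n-1$ is a real polynomial
$$c(\zeta)=\sum_{j=0}^kc_j\zeta^j=\prod_{i=1}^k\frac{1-\lambda_i\zeta}{1-\lambda_i},\qquad|\lambda_i|\le\lambda. \tag{6}$$
Note that $\sum_jc_j\zeta^{k-j}$ is a multiple of $\prod_i(\zeta-\lambda_i)$. We use filters in two ways.

*Observable advantages.* Let $c^\pi$ be the filter built from the $n-1$ eigenvalues of $P^\pi$ on $Z$, and write $1/c^\pi(\zeta)=\sum_jb^\pi_j\zeta^j$. Set
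$$g_t^\pi=\sum_jc^\pi_jA^\pi_{t+j},\qquad\text{so that}\qquad A_t^\pi=\sum_{j\ge0}b^\pi_jg^\pi_{t+j}. \tag{7}$$
Then $g^\pi_t$ depends only on $r_t,\dots,r_{t+n-1}$. Indeed, let $\delta=P(\cdot|x,a)-P^\pi(\cdot|x)\in Z$. For $i\ge n$, the contribution of $r_{t+i}$ to $g_t^\pi(x,a)$ is $\sum_jc_j^\pi\delta(P^\pi)^{i-j-1}\pi r_{t+i}$, which is zero by the Cayley–Hamilton theorem.

*Pulses.* Suppose that $\iota(P)\le w\le n-1$. A *pulse* is a sequence $\varphi=(\varphi_0,\dots,\varphi_w)$ of signed measures on $\mathcal X\times\mathcal A$ with
$$\bar\varphi_0=0,\qquad\bar\varphi_{j+1}=\varphi_jP\quad(j<w),\qquad\varphi_wP=0. \tag{8}$$
It perturbs $w+1$ consecutive state-action distributions and leaves no trace afterwards. Pulses form a linear space.

We construct pulses as in deadbeat control [8]. Fix $\sigma,x,a$ and write $\delta=\delta^{\sigma,x,a}$. The monic polynomial $m$ of least degree with $\delta\,m(P^\sigma)=0$ has degree $k\le\iota(P)$, and its roots are eigenvalues of $P^\sigma$ on $Z$. Let $c=c^{\sigma,x,a}$ be the filter built from these roots, with $c_j=0$ for $j>k$. Define
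$$y_0=0,\quad y_{j+1}=y_jP^\sigma+c_j\delta,\qquad\varphi_j^{\sigma,x,a}=y_j\circ\sigma+c_j(e_{x,a}-e_{x,\sigma(x)}). \tag{9}$$
This is a pulse, because $y_{k+1}=\delta\sum_jc_j(P^\sigma)^{k-j}=0$.

Let $W_t=(r_t,\dots,r_{t+w})$, a vector with $d=(w+1)n|\mathcal A|$ coordinates. By (4) and (8), every pulse satisfies $\langle\varphi,W_t\rangle=\sum_j\langle\varphi_j,A^\sigma_{t+j}\rangle$. Since $A^\sigma_t(y,\sigma(y))=0$ for all $y$ and $t$,
$$\langle\varphi^{\sigma,x,a},W_t\rangle=\sum_jc_j^{\sigma,x,a}A^\sigma_{t+j}(x,a). \tag{10}$$

Finally, given a policy $\pi$, let $\sigma$ select a most probable action of $\pi$ in each state. Define the positive semidefinite operator $\Gamma(\pi)$ on $\mathbb R^d$ by
$$\Gamma(\pi)W=\sum_{x,a}\pi(a|x)\,\langle\varphi^{\sigma,x,a},W\rangle\,\varphi^{\sigma,x,a}.$$
Its range consists of pulses.

### B. The algorithm

As in [7, 10], the algorithm runs exponential weights in every state. This produces *base policies* $\pi_t$. The weights are driven by
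$$G_t=\sum_{s=1}^tG_{s,t},\qquad G_{s,t}=b^{\pi_s}_{t-s}\,g_t^{\pi_s}. \tag{11}$$
The function $G_t$ can be computed from $\pi_1,\dots,\pi_t$ and $r_t,\dots,r_{t+n-1}$. By (7), $\sum_tG_t=\sum_sA_s^{\pi_s}$ exactly.

Time is cut into blocks of length $B=n^2|\mathcal A|+1$. Following a standard sampling device (see, e.g., [1]), one time $t_m$ in block $m$ is *marked*, uniformly and independently of everything else.

---

**Algorithm 1** MDP-Peek, with parameters $\eta,\theta>0$ and $\iota(P)\le w\le n-1$

Set $M_0=0$, and let $\nu_1$ be the stationary distribution of the uniform policy. In step $t$, lying in block $m$:

1. Set $\pi_t(a|x)\propto\exp\big(\eta\sum_{i\le m-2}G_{t_i}(x,a)\big)$ and $M_t=\lambda M_{t-1}+\Gamma(\pi_t)$.
2. If $t=t_m$, query a uniformly random coordinate of $W_t$. Let $\widehat W_t$ hold the answer in that coordinate and zero elsewhere. Set $\psi^t=\theta M_t\widehat W_t$.
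3. If $t\ne t_m$, set $\psi^t=0$. If also $m\ge2$, query the next entry, in chronological order, of $r_{t_{m-1}},\dots,r_{t_{m-1}+n-1}$.
4. Set $z_t=\nu_t\circ\pi_t+\sum_{j=0}^{\min(w,t-1)}\psi^{t-j}_j$. Draw $a_t$ with probabilities proportional to $z_t(x_t,\cdot)$.
5. Set $\nu_{t+1}=\nu_tP^{\pi_t}$.

---

The $B-1$ unmarked steps of block $m+1$ reveal all the entries needed for $G_{t_m}$, so step 1 is feasible. All of these queries concern the past. The sequence $(z_t)$ does not depend on the states visited. If $w>n-1$, we run the algorithm with $w=n-1$.

A single early entry is a very noisy estimate of $W_t$, so the pulse $\psi^t$ earns a gain that is only *quadratic* in the advantages. The usual slow-change analysis [7, 10] charges a cost linear in the change of the policy, which such a gain cannot cover. The signal (11) is designed to make every cost quadratic as well.

### C. Main results

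Below, $\kappa$ denotes a universal constant and $\kappa_P>0$ a constant depending only on $P$. Their values may change between occurrences.

**Theorem 1 (One query per step):** Let $P$ satisfy A1 and A2.

(i) If $w\ge\iota(P)$, then MDP-Peek, with $\eta$ and $\theta$ depending only on $n,|\mathcal A|,\tau,\beta$, has regret at most
$$(2\tau)^{\kappa n}(|\mathcal A|/\beta)^\kappa$$
for every $T$ and every reward sequence.

(ii) If $w<\iota(P)$, then both $L^1_T(w)$ and $L_T^\infty(w)$ are $\Theta(\sqrt T)$ as $T\to\infty$.

MDP-Peek reads a few reward functions completely and ignores most of the others. The next result shows that spreading the queries evenly fails, even with unlimited lookahead.

**Theorem 2 (Queries must be concentrated):** Suppose that every square submatrix of the $n|\mathcal A|\times n$ matrix $P$ is nonsingular. Consider an agent that may adaptively query any entries at any time, but at most $n/2$ entries of each $r_t$. For every $T\ge2$, its regret on some reward sequence is at least $\kappa_P\sqrt{T/\ln T}-1$.

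The hypothesis holds for almost every kernel, since each minor is a nonzero polynomial on the set of kernels. It makes all entries positive, so it implies A1 and A2. For $n\ge4$, the theorem covers bandit feedback supplemented by one early entry of every reward function.

**Theorem 3 (Full preview):**

(i) Under A1 and A2, for all $w\ge\iota(P)$,
$$\sup_TL_T^\infty(w)\le(2\tau)^{\kappa n}(|\mathcal A|/\beta)^\kappa\,e^{-w/\tau}.$$

(ii) For each $\tau\ge2$, some three-state MDP has $\sup_TL^\infty_T(w)\ge\frac12e^{-(w+1)/\tau}$ for all $w\ge0$.

(iii) For each $\tau\ge2$ and $n\ge3$, some $n$-state MDP has, for all $w\ge1$,
$$\sup_TL_T^\infty(w)\ge2^{-12}\Big(\frac{(n-2)\tau}{11w}\Big)^{n-2}-1.$$

The MDPs in (ii) and (iii) have two actions and satisfy A1 and A2 with $\beta=1/(4n\tau)$.

### D. Discussion and future work

*a) How little foresight is used:* Only one query per block can concern the present or the future. The proof uses only that its answer lies in $[0,1]$ and has the correct mean. That answer may therefore be replaced by a single independent Bernoulli bit with the same mean.

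*b) Constants and complexity:* Taking $w=n-1$ in Theorem 3(iii) shows that a factor $\tau^{\Omega(n)}$ in Theorem 1 is unavoidable for large $\tau$. Now consider two-action kernels with at most $n$ states and $\beta\ge1/(4n\tau)$, where $n\ge3$ and $\tau\ge2$. By Theorem 3, the worst-case full preview needed for regret $\varepsilon\le1/4$ at all horizons lies between
$$\Omega\big(\tau(n+\ln(1/\varepsilon))\big)\quad\text{and}\quad O\big(\tau(n\ln\tau+\ln(1/\varepsilon))\big).$$
Step $t$ of MDP-Peek takes polynomially many arithmetic operations in $n$, $|\mathcal A|$ and $t$. The maximum in (3) need not be computed.

*c) Open questions:* We do not know the threshold without A2, or when $P$ is known only approximately. The largest number of entries per reward function for which Theorem 2 holds is also open.

## V. Proofs

Put $\gamma=\lambda^{1/4}$, $K=(8H)^n$ and $\Lambda=4HK$. Note that $1/\gamma\le e^{1/4}$ and $1/(1-\gamma)\le4H$. We write $X\lesssim Y$ if $X\le(2\tau)^{\kappa n}(|\mathcal A|/\beta)^\kappa Y$ for a universal $\kappa$.

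The variables $\xi_t$ are independent uniform signs. We use Khintchine's inequality [3] in the form $\mathbb E|\sum_t\xi_tu_t|\ge\frac12(\sum_tu_t^2)^{1/2}$.

### A. Proof of Theorem 1(ii)

*Upper bound.* Under A1, the full-information algorithm MDP-E has regret $O(\tau+\sqrt{\tau^3T\ln|\mathcal A|})$ on every reward sequence [10, Theorem 2]. In step $t+1$, query a uniformly random entry of $r_t$, and give MDP-E the function that keeps this entry and is zero elsewhere. The entry is independent of $(x_t,a_t)$. Hence the expected rewards of the agent and of each policy are scaled by exactly $1/(n|\mathcal A|)$, and $L^1_T(w)=O(\sqrt T)$.

*Lower bound.* Let $\sigma,x,a$ attain the maximum in (3). Write $\delta=\delta^{\sigma,x,a}$ and $Q=P^\sigma$. Let $\sigma'$ agree with $\sigma$ except that $\sigma'(x)=a$. Then
$$(\mu^{\sigma'}-\mu^\sigma)(I-Q)=\mu^{\sigma'}(x)\,\delta.$$

Suppose that $\mu^{\sigma'}-\mu^\sigma=\delta\,p(Q)$ for a polynomial $p$ of degree less than $w$. Then $m(\zeta)=(1-\zeta)p(\zeta)-\mu^{\sigma'}(x)$ has degree at most $w$ and satisfies $\delta\,m(Q)=0$. It is nonzero by A2, which contradicts $w<\iota(P)$. Thus there is a function $f$ on $\mathcal X$ with
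$$\delta Q^jf=0\quad(0\le j<w),\qquad(\mu^{\sigma'}-\mu^\sigma)f\ne0,\qquad\|f\|_\infty=1/(4H).$$

Call $a'$ *allowed* at $y$ if $a'\in\{\sigma(y),\sigma'(y)\}$, and let
$$r_t(y,a')=\tfrac14+\tfrac12\mathbb 1\{a'\text{ is allowed at }y\}+\xi_tf(y).$$
Fix an agent with a full preview. With $t'=\max(1,t-w)$,
$$f(x_t)=(Q^{t-t'}f)(x_{t'})+\sum_{s=t'}^{t-1}\Big[(Q^{t-1-s}f)(x_{s+1})-(Q^{t-s}f)(x_s)\Big].$$
The first term is independent of $\xi_t$. Given all the signs and the history through $a_s$, the bracket has mean
$$\big(P(\cdot|x_s,a_s)-Q(\cdot|x_s)\big)Q^{t-1-s}f.$$
This is zero if $a_s$ is allowed, and otherwise has modulus at most $\lambda^{t-1-s}/(2H)$. Summing over $t$, a disallowed action gains at most the $1/2$ that it loses. So the agent's expected reward is at most $3T/4$.

Let $u_t$ be the difference between the values of $\mathbb Ef(x_t)$ under $\sigma'$ and $\sigma$. Then
$$\mathbb E\max(R_T^\sigma,R_T^{\sigma'})=\frac{3T}4+\frac12\mathbb E\Big|\sum_{t\le T}\xi_tu_t\Big|\ge\frac{3T}4+\frac14\Big(\sum_{t\le T}u_t^2\Big)^{1/2}.$$
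Since $u_t\to(\mu^{\sigma'}-\mu^\sigma)f\neq0$, we get $L_T^\infty(w)=\Omega(\sqrt T)$. ∎

### B. Proof of Theorem 1(i)

A *flow* is a sequence of distributions $q_t$ on $\mathcal X\times\mathcal A$ with $\bar q_{t+1}=q_tP$. An agent that draws $a_t$ proportionally to $q_t(x_t,\cdot)$ earns $\sum_t\langle q_t,r_t\rangle$ up to an error of at most $H$. Indeed, by A1 its state distribution is within total variation distance $\lambda^{t-1}$ of $\bar q_t$.

Gains and costs will both be measured by
$$\mathcal E=\sum_{t\ge1}\alpha_t^2,\qquad\alpha_t^2=\sum_{j\ge0}\lambda^j\|A^{\pi_t}_{t+j}\|^2_{\pi_t}.$$
We let the algorithm continue after time $T$ with zero rewards, so $\alpha_t=0$ and $G_t=0$ for $t>T$. We require
$$\theta=\frac\beta{64Hn|\mathcal A|\Lambda^2},\qquad e^{16\eta H^2K^2}\le\min\Big\{\frac1\gamma,\ 1+\frac\beta{2H^2}\Big\}. \tag{12}$$
The next two propositions are proved in Sections V-D and V-E. In them, $C_1,C_2\lesssim1$ depend only on $n,|\mathcal A|,\tau,\beta$.

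**Proposition 1:** Under (12), $(z_t)$ is a flow with positive entries, and
$$\mathbb E\sum_t\langle z_t-\nu_t\circ\pi_t,r_t\rangle\ge\mathbb E[\mathcal E]/C_1.$$

**Proposition 2:** Under (12), for every policy $\pi$,
$$\mathbb E\sum_t\langle\mu^\pi\circ\pi-\nu_t\circ\pi_t,r_t\rangle\le H+\frac{B\ln|\mathcal A|}\eta+C_2\,\eta\,\mathbb E[\mathcal E].$$

*Proof of Theorem 1(i):* Given the marks, the queried coordinates and the answers, $(z_t)$ is a fixed flow. The constant sequence $\mu^\pi\circ\pi$ is also a flow. Hence
$$R^\pi_T-\widehat R_T\le3H+\frac{B\ln|\mathcal A|}\eta+\Big(C_2\eta-\frac1{C_1}\Big)\mathbb E[\mathcal E].$$
Take the largest $\eta\le1/(C_1C_2)$ that satisfies (12). The last term is then nonpositive, and $1/\eta\lesssim1$. ∎

### C. General tools for the proofs of Propositions 1 and 2

For a finitely supported sequence $(f_j)_{j\ge0}$ of scalars or vectors, call $(\sum_j\lambda^j\|f_j\|^2)^{1/2}$ its *discounted norm*. The shift $S:(f_j)\mapsto(f_{j+1})$ has operator norm at most $\gamma^{-2}$ for this norm.

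**Lemma 1:** Let $c$ be a filter and $b=1/c$. Then $\sum_j|c_j|\gamma^{-3j}\le K$ and $\sum_j|b_j|\gamma^{-3j}\le K$. Consequently, $c(S)$ and its inverse $b(S)$ have operator norm at most $K$. Also, $\|\varphi^{\sigma,x,a}\|_1\le\Lambda$.

*Proof:* The weighted sum of absolute coefficients is submultiplicative. For one factor of (6) it is at most $(1+\gamma)/(1-\lambda)\le2H$. For the reciprocal of a factor it is at most $2/(1-\gamma)\le8H$. This gives the claims about $c$ and $b$.

In (9), A1 gives $\sum_j\|y_j\|_1\le2H\sum_j|c_j|$. Hence $\|\varphi^{\sigma,x,a}\|_1\le2HK+2K\le\Lambda$. ∎

**Lemma 2:** Under (12), $\eta\|G_t\|_\infty\le1/8$. Each update changes each probability $\pi_t(a|x)$ by a factor in $[\gamma,1/\gamma]$. Moreover, $\min_x\nu_t(x)\ge\beta/2$.

*Proof:* Lemma 1 gives $\|g_t^\pi\|_\infty\le2HK$ and $|b_j^\pi|\le K\gamma^{3j}$. Thus $\|G_t\|_\infty\le8H^2K^2$. An update changes a probability by a factor between $e^{-16\eta H^2K^2}$ and $e^{16\eta H^2K^2}$, so (12) gives the first two claims. It also gives
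$$\|\pi_{t+1}(\cdot|x)-\pi_t(\cdot|x)\|_1\le\epsilon:=\beta/(2H^2).$$

We finish as in [10, Lemmas 4 and 5]. By stationarity and A1,
$$\|\mu^{\pi_{t+1}}-\mu^{\pi_t}\|_1\le\lambda\|\mu^{\pi_{t+1}}-\mu^{\pi_t}\|_1+\epsilon,$$
so this distance is at most $H\epsilon$. Therefore
$$\|\nu_{t+1}-\mu^{\pi_{t+1}}\|_1\le\lambda\|\nu_t-\mu^{\pi_t}\|_1+H\epsilon.$$
Since $\nu_1=\mu^{\pi_1}$, the left side never exceeds $H^2\epsilon=\beta/2$. Now apply A2. ∎

Define the *speed* of the base policy by $v_u=\|\pi_{u+1}/\pi_u-1\|_{\pi_u}$. By the Cauchy–Schwarz inequality, every function $f$ on $\mathcal X\times\mathcal A$ satisfies
$$\|(\pi_{u+1}-\pi_u)f\|_\infty\le v_u\|f\|_{\pi_u}. \tag{13}$$

**Lemma 3:** Under (12), for every choice of the marks,
$$\|G_{s,t}\|_{\pi_u}\le2K^2\gamma^{(t-s)/2}\alpha_s\qquad(s\le t,\ \ s\le u\le t+B), \tag{14}$$
$$\sum_t\|G_t\|^2_{\pi_{t+B}}\lesssim\mathcal E,\qquad\sum_uv_u^2\lesssim\eta^2\mathcal E. \tag{15}$$

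*Proof:* By (7) and Lemma 1, the sequence $(g^{\pi_s}_{s+j})_{j\ge0}$, measured in $\|\cdot\|_{\pi_s}$, has discounted norm at most $K\alpha_s$. Hence $\|g_t^{\pi_s}\|_{\pi_s}\le K\gamma^{-2(t-s)}\alpha_s$, and so
$$\|G_{s,t}\|_{\pi_s}\le K^2\gamma^{t-s}\alpha_s.$$
At most $t-s+1$ updates occur between times $s$ and $u$. By Lemma 2, $\pi_u\le2\gamma^{-(t-s)}\pi_s$, which proves (14). Summing over $s$ and applying Young's convolution inequality gives the first bound in (15).

The update that uses $G=G_{t_m}$ replaces $\pi=\pi_{t_m+B}$ by the policy $\pi'$ with $\pi'/\pi=e^{\eta G}/(\pi e^{\eta G})$. Since $\eta\|G\|_\infty\le1/8$,
$$\|\pi'/\pi-1\|^2_\pi=\sum_x\frac{\operatorname{Var}_{\pi(\cdot|x)}\big(e^{\eta G(x,\cdot)}\big)}{(\pi e^{\eta G})(x)^2}\le2\eta^2\|G\|_\pi^2.$$
The speed is zero between updates, so the second bound in (15) follows from the first. ∎

### D. Proof of Proposition 1

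*Feasibility.* Fix $\pi$, and let $\sigma$ be the policy in the definition of $\Gamma(\pi)$. For $\|W\|_\infty\le1$, we claim that
$$|(\Gamma(\pi)W)_j(y,a')|\le n|\mathcal A|\Lambda^2\,\pi(a'|y).$$
If $a'\ne\sigma(y)$, only the term $(x,a)=(y,a')$ contributes, and it is at most $\Lambda^2\pi(a'|y)$. If $a'=\sigma(y)$, the whole sum is at most $n\Lambda^2$, while $\pi(a'|y)\ge1/|\mathcal A|$. This proves the claim.

We have $M_t=\sum_{s\le t}\lambda^{t-s}\Gamma(\pi_s)$. Lemma 2 gives $\pi_s\le\gamma^{-(t-s)}\pi_t$, and also $\pi_t\le2\pi_{t+j}$ for $j\le w<B$. Therefore, entrywise,
$$|\psi^t_j|\le8\theta Hn|\mathcal A|\Lambda^2\,\pi_{t+j}=\tfrac\beta8\pi_{t+j}.$$
Any $w+1$ consecutive steps contain at most two marks. Since $\nu_t\ge\beta/2$, we get $z_t\ge\frac\beta4\pi_t>0$. Each $\psi^t$ is a pulse, so (8) shows that $(z_t)$ is a flow.

*Gain.* For $t$ in block $m$, the operator $M_t$ depends only on $t_1,\dots,t_{m-2}$. Averaging over $t_m$ and the queried coordinate gives
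$$\begin{aligned}\mathbb E\sum_t\langle z_t-\nu_t\circ\pi_t,r_t\rangle&=\mathbb E\sum_t\langle\psi^t,W_t\rangle=\frac\theta{dB}\,\mathbb E\sum_t\langle M_tW_t,W_t\rangle\\&=\frac\theta{dB}\,\mathbb E\sum_s\sum_{j\ge0}\lambda^j\langle\Gamma(\pi_s)W_{s+j},W_{s+j}\rangle.\end{aligned} \tag{16}$$

Fix $s$, write $\pi=\pi_s$, and let $\sigma$ be as above. Apply (10), and for each $(x,a)$ invert the filter $c^{\sigma,x,a}$ using Lemma 1. This gives
$$\sum_j\lambda^j\langle\Gamma(\pi)W_{s+j},W_{s+j}\rangle\ge K^{-2}\sum_j\lambda^j\|A^\sigma_{s+j}\|^2_\pi. \tag{17}$$

It remains to pass from $A^\sigma$ to $A^\pi$. Let $D_t=V_t^\pi-V_t^\sigma$. By (5), $D_t=\pi A^\sigma_t+P^\pi D_{t+1}$, and hence
$$A_t^\pi=(A_t^\sigma-\pi A_t^\sigma)+(PD_{t+1}-P^\pi D_{t+1}).$$
The first bracket has $\|\cdot\|_\pi$-norm at most $\|A_t^\sigma\|_\pi$. The second is bounded entrywise by $\operatorname{sp}D_{t+1}$. Using (2), (5) and $\|\pi f\|_\infty\le\|f\|_\pi$, we obtain
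$$\|A_t^\pi\|_\pi\le\|A_t^\sigma\|_\pi+2\sqrt n\sum_{k\ge0}\lambda^k\|A^\sigma_{t+1+k}\|_\pi.$$
Take discounted norms over $t\ge s$. Since $\sum_k\lambda^k\gamma^{-2(k+1)}\lesssim1$,
$$\alpha_s^2\lesssim\sum_j\lambda^j\|A^\sigma_{s+j}\|_\pi^2.$$
Together with (16) and (17), this proves the proposition. ∎

### E. Proof of Proposition 2

*Reduction to advantages.* Write $V_t=V_t^{\pi_t}$, $A_t=A_t^{\pi_t}$ and $F_t=V^{\pi_{t+1}}_{t+1}-V^{\pi_t}_{t+1}$. By (4),
$$r_t=A_t+V_t-PV_{t+1}+PF_t.$$
Integrate this identity against the flows $\mu^\pi\circ\pi$ and $\nu_t\circ\pi_t$, sum over $t$, and subtract. The $V_t$ terms telescope and $\pi_tA_t=0$, so
$$\sum_t\langle\mu^\pi\circ\pi-\nu_t\circ\pi_t,r_t\rangle\le H+\Big\langle\mu^\pi\circ\pi,\sum_tA_t\Big\rangle+\sum_t\operatorname{sp}F_t. \tag{18}$$
For every $u$ we have $\pi_{t+1}A^{\pi_t}_u=(\pi_{t+1}-\pi_t)A_u^{\pi_t}$. Thus (2), (5) and (13) give
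$$\operatorname{sp}F_t\le2v_t\sum_{k\ge0}\lambda^k\|A^{\pi_t}_{t+1+k}\|_{\pi_t}\lesssim v_t\alpha_t.$$
By (15) and the Cauchy–Schwarz inequality, $\sum_t\operatorname{sp}F_t\lesssim\eta\mathcal E$.

*Exponential weights.* We use the standard second-order argument (cf. [3, 4]). The inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, bounds the logarithm of each normalizing factor. Summing these bounds gives, for every $(x,a)$,
$$\sum_mG_{t_m}(x,a)\le\frac{\ln|\mathcal A|}\eta+\sum_m(\pi_{t_m+B}G_{t_m})(x)+\eta\sum_m\|G_{t_m}\|^2_{\pi_{t_m+B}}. \tag{19}$$
The last term is $\lesssim\eta\mathcal E$ by (15).

For the middle term, (7) gives $\pi_sG_{s,t}=0$. Hence
$$\pi_{t+B}G_t=\sum_{s\le t}\ \sum_{u=s}^{t+B-1}(\pi_{u+1}-\pi_u)G_{s,t}.$$
Put $j=t-s$ and $i=u-s$. By (13), (14) and (15),
$$\begin{aligned}\sum_t\|\pi_{t+B}G_t\|_\infty&\lesssim\sum_{j\ge0}\gamma^{j/2}\sum_{i=0}^{j+B-1}\sum_sv_{s+i}\alpha_s\\&\le\sum_{j\ge0}(j+B)\gamma^{j/2}\Big(\sum_uv_u^2\Big)^{1/2}\mathcal E^{1/2}\ \lesssim\ \eta\mathcal E.\end{aligned}$$

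*Averaging over the marks.* The functions $G_t$ with $t$ in block $m$ are independent of $t_m$. Therefore
$$\mathbb E\sum_mG_{t_m}=\frac1B\,\mathbb E\sum_tG_t=\frac1B\,\mathbb E\sum_tA_t.$$
Take expectations in (19), multiply by $B$, and substitute into the expectation of (18). ∎

### F. Proof of Theorem 2

We hide a small advantage under random potential-based shaping [11]. With one state, this is the familiar device of adding common noise to all actions (see, e.g., [5]).

Fix an action $a^*$, a number $\Delta\in(0,1/4]$ to be chosen below, and a uniform sign $\xi$. Let $h_t(y)$, for $t\le T+1$ and $y\in\mathcal X$, be independent $N(0,\varsigma^2)$ variables with $\varsigma^{-2}=128\ln(16n(T+1))$. Put
$$r_t(x,a)=\tfrac12+\xi\Delta\mathbb 1\{a=a^*\}+h_t(x)-(Ph_{t+1})(x,a).$$
Call $h$ *good* if $\|h\|_\infty\le1/8$. This has probability at least $7/8$, and it ensures that the rewards lie in $[0,1]$. For other $h$, let the agent clip its answers to $[0,1]$.

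*Fixed queries.* Let $J=(J_1,\dots,J_T)$ be sets of entries with $|J_t|\le n/2$, and put $J_0=J_{T+1}=\emptyset$. Let $\Phi_J$ be the linear map that sends $h$ to the values of $h_t-Ph_{t+1}$ on $J_t$, for all $t$. We claim that every equation $\Phi_Ju=f$ has a solution with $\|u\|_\infty\le\kappa_P\|f\|_\infty$.

At least $n/2\ge|J_{t-1}|$ states do not occur in $J_t$. Support $u_t$ on $|J_{t-1}|$ of them, and solve $Pu_t=-f_{t-1}$ on $J_{t-1}$. The matrix of this system is one of the finitely many square submatrices of $P$, all of which are invertible. Since $u_t$ vanishes at the states occurring in $J_t$, we get $\Phi_Ju=f$, as claimed.

Given $\xi=+1$ or $\xi=-1$, the entries in $J$ are therefore Gaussian with the same nonsingular covariance $\varsigma^2\Phi_J\Phi_J^\top$. Their means differ by a vector $f$ with $\|f\|_\infty\le2\Delta$. The Kullback–Leibler divergence between the two laws is
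$$\frac1{2\varsigma^2}\min\{\|u\|_2^2:\Phi_Ju=f\}\le\kappa_P\Delta^2T/\varsigma^2. \tag{20}$$

*Adaptive queries.* Condition on independent random seeds that drive the agent and the transitions. Queries and actions are then functions of earlier answers, and repeated queries can be ignored.

The conditional variance of a new answer depends only on the list of entries queried so far. The same is true of the difference between its conditional means under the two signs. Along each path, the conditional divergences thus add up to the left side of (20) for the final list. By the chain rule, the bound (20) holds for the whole transcript.

Choose $\Delta$ to be a sufficiently small multiple of $\varsigma/\sqrt T$, depending only on $P$, so that the divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Call step $t$ a *mistake* if $\xi=1$ and $a_t\ne a^*$, or if $\xi=-1$ and $a_t=a^*$. Each step is a mistake with probability at least $3/8$. Hence some pair $(\xi,h)$ with $h$ good causes at least $T/4$ mistakes in expectation.

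For this pair, the shaping terms telescope in expectation to $\mathbb E[h_1(x_1)-h_{T+1}(x_{T+1})]$ under any agent. A suitable constant-action policy makes no mistakes. The regret is therefore at least $\Delta T/4-1/4$. ∎

### G. Proof of Theorem 3

Part (i) follows from Theorem 1(i) and the next lemma, applied with lookahead $\iota(P)$ and $\ell=w-\iota(P)$. The factor $(H+1)\lambda^{-\iota(P)}$ is absorbed into the constant. The span contraction at the start of the proof is standard and also underlies [13].

**Lemma 4:** Under A1, $L_T^\infty(w+\ell)\le(H+1)\lambda^\ell L_T^\infty(w)$ for all $w,\ell\ge0$.

*Proof:* Let $(\mathcal T_tV)(x)=\max_a(r_t+PV)(x,a)$. Comparing maximizing actions at two distinct states and using (2) gives $\operatorname{sp}(\mathcal T_tV-\mathcal T_tV')\le\lambda\operatorname{sp}(V-V')$.

Put $\varepsilon=\lambda^\ell$ and $U_t=\mathcal T_t\cdots\mathcal T_{t+\ell-1}0$. The function $\mathcal T_tU_{t+1}-U_t$ has span at most $\varepsilon$. Subtracting its minimum gives a function $f_t:\mathcal X\to[0,\varepsilon]$. Define the gaps
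$$\Delta_t=\mathcal T_tU_{t+1}-r_t-PU_{t+1}\ge0.$$
Every state has an action with zero gap. Up to an additive constant,
$$r_t=U_t-PU_{t+1}+f_t-\Delta_t.$$
Since $U_{T+1}=0$, the regret is unchanged if $r_t$ is replaced by $f_t-\Delta_t$.

Now let $r_t'=f_t-\min(\Delta_t,H\varepsilon)$. This function takes values in $[-H\varepsilon,\varepsilon]$ and depends only on $r_t,\dots,r_{t+\ell}$. With preview $w+\ell$, we can therefore simulate any agent with preview $w$ on the sequence $r'$, rescaled to $[0,1]$.

Denote the simulated trajectory by $(x_t',a'_t)$, with $x_1'=x_1$. The real agent plays $a'_t$ if $x_t=x_t'$ and $\Delta_t(x_t,a'_t)\le H\varepsilon$. Otherwise it plays an action with zero gap. After observing $x_{t+1}$, it draws $x'_{t+1}$ according to a maximal coupling of $P(\cdot|x_t,a_t)$ and $P(\cdot|x'_t,a_t')$. The simulated trajectory then has the correct law.

Let $N_t$ be the event $x_t\ne x'_t$. Let $O_t$ be the event that $x_t=x'_t$ and $\Delta_t(x_t,a'_t)>H\varepsilon$. By (2), $\mathbb P(N_{t+1})\le\lambda\mathbb P(N_t)+\mathbb P(O_t)$, so
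$$\sum_{t\le T}\mathbb P(N_t)\le H\sum_{t\le T}\mathbb P(O_t).$$
Moreover,
$$(f_t-\Delta_t)(x_t,a_t)-r'_t(x'_t,a_t')\ge H\varepsilon\,\mathbb 1_{O_t}-\varepsilon\,\mathbb 1_{N_t}.$$
Thus, in expectation, the real agent earns at least as much from $f-\Delta$ as the simulated agent earns from $r'$. Every policy earns at most as much from $f-\Delta$ as from $r'$. Undoing the rescaling proves the lemma. ∎

*Proof of (ii):* The states are $0,+,-$, the actions are $+,-$, and $x_1=0$. With probability $1-\lambda$ the state is reset uniformly. Otherwise, state $0$ moves to the state named by the action, and the other states stay fixed.

Take $T=w+2$ and $r_T(y,a)=\mathbb 1\{y=\xi\}$ for a uniform sign $\xi$. All earlier rewards are zero. Couple the agent with the policy "always play $\xi$" by using the same resets. That policy is in state $\xi$ whenever the agent is. The first action is independent of $\xi$. With probability $\lambda^{w+1}/2$ it is wrong and no reset occurs, in which case only the policy is rewarded. ∎

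*Proof of (iii):* Let $k=n-1$ and $p=1-\lambda\le1/\tau$. The states are $0,\dots,k$ and the actions are $0,1$. Each step is independently a *reset* with probability $p$, an *advance* with probability $p$, and idle otherwise. The transitions are as follows.

- A reset leads to state $0$ with probability $1/2$, and to each other state with probability $1/(2k)$.
- Without a reset, state $0$ moves to the state named by the action.
- On an advance, a state $i$ with $1\le i<k$ moves to $i+1$.
- In all other cases the state stays fixed.

The resets ensure A1 and A2.

Compare the two constant-action policies in stationarity, driven by the same events. Only the policy playing $1$ is in state $k$ precisely when three things happen, reading backwards in time: $k-1$ advances occur before any reset, the step preceding them is not a reset, and the last reset led to $0$. So the two stationary probabilities of state $k$ differ by $\rho=\lambda2^{-k}\ge2^{-k-1}$.

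Use constant rewards for $T_0>w$ steps. For the next $N$ steps use $r_t(y,a)=\frac12(1+\xi_t\mathbb 1\{y=k\})$.

Let $\tilde x_t$ be the state reached from $x_{t-w}$ by playing action $0$ under the same events. It is independent of $\xi_t$. The indicators of $x_t=k$ and $\tilde x_t=k$ agree unless those $w$ steps contain at least $k-1$ advances. This has probability at most
$$\binom w{k-1}p^{k-1}\le\varepsilon:=\Big(\frac{ew}{(k-1)\tau}\Big)^{k-1}.$$
Hence the agent gains at most $N\varepsilon/2$ in expectation from the terms containing $\xi_t$.

Apply Khintchine's inequality to the two constant-action policies, as in Section V-A, and let $T_0\to\infty$. This gives
$$\sup_TL_T^\infty(w)\ge\rho\sqrt N/8-N\varepsilon/2.$$
We may assume that the bound claimed in (iii) is positive, which implies $\rho\ge16\varepsilon$. With $N=\lceil(\rho/(16\varepsilon))^2\rceil$, the right side is at least
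$$\frac{\rho^2}{256\,\varepsilon}\ge2^{-12}\Big(\frac{(k-1)\tau}{4ew}\Big)^{k-1}.$$
Since $4e<11$ and $k-1=n-2$, the claim follows. ∎
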